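# The Price of Optimism in Batched Nonparametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential bandit algorithm can be run in batches by freezing its estimates between updates. We determine what this costs for nearest neighbor rules in Lipschitz contextual bandits with horizon $T$, dimension $d$ and margin exponent $\alpha$. Let $\gamma=(1+\alpha)/(2+d)$. With two arms and at most $M\ge2$ batches of nondecreasing, at least logarithmic length, the best worst-case regret of $k$-nearest neighbor UCB is $\tilde\Theta\big((T/M)^{1/(1+\gamma)}+T^{1-\gamma}\big)$. Any subpolynomial number of such batches therefore gives the same exponent as two, and the sequential rate takes $\tilde\Theta(T^{\gamma^2})$ batches. In particular, the minimax guarantee stated for `BaNk-UCB` by Arya (2025) is false.

We then replace the confidence bonus by a two-sided random multiple of the local confidence width. The resulting rule is minimax optimal within a constant factor on every predetermined schedule, and it reaches the sequential rate with $O(\log\log T)$ batches. It does not use the horizon, dimension, margin exponent, Lipschitz constant or noise level.

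## 1 Introduction

Clinical studies and marketing campaigns assign treatments to individuals as they arrive, but review the outcomes only on a few dates. In the nonparametric contextual bandit model, little is lost by this. Jiang and Ma (2025a) showed that $O(\log\log T)$ reviews nearly recover the regret of a fully sequential learner. Their algorithm eliminates arms within bins whose widths are matched to the dimension and to the review dates.

It would be simpler to keep a standard sequential rule and refresh its estimates at each review. Arya (2025) proposed this for adaptive $k$-nearest neighbor ($k$-NN) regression with upper confidence bounds (UCB), and stated that the resulting algorithm, `BaNk-UCB`, is minimax optimal up to logarithms. That paper also asks for guarantees on arbitrary schedules, for adaptation to intrinsic dimension, and for the removal of logarithmic factors. Behind these questions is a more basic one: which exploration principles survive being frozen?

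We show that optimism does not survive and that sampling does. Under UCB, an inferior arm can lie unused while its index stays just below that of the best arm. When the two indices cross, it takes over its neighborhood for an entire batch. Under two-sided sampling, an arm that is likely to be played now was also reasonably likely to be played earlier, so it has already been tested. We prove the following.

- **The regret of frozen optimism.** We give matching bounds, up to logarithms, for `BaNk-UCB` on the best schedule with nondecreasing batch lengths. It needs $\tilde\Theta(T^{\gamma^2})$ batches to reach the sequential rate (Theorem 1).
- **A counterexample in the standard model.** With uniform contexts, Gaussian noise and the schedule of Arya (2025), the regret exponent of `BaNk-UCB` *increases* with the number of batches (Proposition 1).
- **A nearest neighbor rule that is optimal on every schedule.** The sampling rule `BaNk-TS` attains the minimax regret of each schedule without logarithmic factors, and it adapts to the intrinsic dimension (Theorems 2 and 3).

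### 1.1 Related Work

The sequential rate $T^{1-\gamma}$ is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Nearest neighbor UCB rules attain it up to logarithms (Reeve et al., 2018; Zhao et al., 2025). The batched theory was developed by Perchet et al. (2016) and Gao et al. (2019), and was extended to nonparametric contexts by Jiang and Ma (2025a). Jiang and Ma (2025b) determine the cost of choosing the schedule without knowing $\alpha$.

The closest precedent for our negative result is Liu et al. (2024). They show that optimistic algorithms, in sequential bandits without contexts, can pull a poor arm very late. We use the same mechanism. A late pull costs little in the sequential problem, and our contribution is to find its total cost under batching. The schedule being predetermined matters here, since without contexts UCB2 needs only logarithmically many data-dependent batches (Auer et al., 2002).

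Our positive result uses the sampling idea of Thompson (1933). Non-Gaussian perturbations were studied by Kim and Tewari (2019). Chapelle and Li (2011) observed empirically that sampling tolerates delayed updates better than UCB. Guarantees for sampling with batches or delays were given by Kalkanlı and Özgür (2021), Karbasi et al. (2021) and Wu and Wager (2022). Karpov and Zhang (2021) obtain $O(\log\log T)$ batches for two arms without contexts, using elimination and a variance inflated by $\log T$. These works do not treat nonparametric contexts.

## 2 Setup

At round $t\le T$ the learner sees a context $X_t$, selects $a_t\in\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and earns $Y_t=f_{a_t}(X_t)+\epsilon_t$. The contexts are i.i.d. with law $P_X$ and support $\mathcal X\subset\mathbb R^d$. Write $f_*=\max_af_a$ and $\Delta_a=f_*-f_a$. Balls $B(x,r)$ are closed.

**Assumption 1 (Sub-Gaussian noise).** The $\epsilon_t$ are independent of each other and of the contexts, and $\mathbb Ee^{u\epsilon_t}\le e^{u^2\sigma^2/2}$ for all $u$.

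**Assumption 2 (Minimal mass).** $P_X(B(x,r))\ge c_0r^d$ for all $x\in\mathcal X$ and $r\le1$.

**Assumption 3 (Lipschitz smoothness).** Each $f_a:\mathcal X\to[-1,1]$ is $L$-Lipschitz.

**Assumption 4 (Margin).** For some $0<\alpha\le d$, we have $P_X(0<\Delta_a\le\delta)\le D\delta^\alpha$ for all $a$ and all $\delta>0$.

A *grid* $\mathcal G$ is a predetermined sequence $0=t_0<t_1<\dots<t_M=T$. Batch $m$ consists of the rounds in $(t_{m-1},t_m]$ and has length $b_m=t_m-t_{m-1}$. During batch $m$, only the first $t_{m-1}$ rewards are available. The regret of a policy $\pi$ is $R_T=\mathbb E\sum_t\Delta_{a_t}(X_t)$. We write $\overline R(\pi,\mathcal G)$ for its supremum under Assumptions 1–4.

**Remark 1.** Assumption 2 holds for a density bounded below on a cube, and it also allows discrete covariates. For the lower bounds we take $c_0\le(2\sqrt d)^{-d}/5$ and $D$ sufficiently large in terms of the other parameters.

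**Notation.** Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d,K,L,\sigma,\alpha,c_0,D$. Unless stated otherwise, they do not depend on $T$ or the grid. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln T$, and $T$ is taken sufficiently large. We set
$$\gamma=\frac{1+\alpha}{2+d}<1,\qquad e_M=\frac{1-\gamma}{1-\gamma^M},\qquad b_{\max}=\max_mb_m .$$

## 3 Batched Nearest Neighbor Algorithms

Let $\rho_{a,n,k}(x)$ be the distance from $x$ to the $k$-th nearest of the points $\{X_s:s\le n,\ a_s=a\}$. Ties are broken by time, and the distance is infinite if there are fewer than $k$ points.

### 3.1 The optimistic rule (`BaNk-UCB`)

In batch $m\ge2$, put $n=t_{m-1}$. Given a confidence level $\ell$, the algorithm computes, for each arm,
$$k=\max\Big\{j:L\rho_{a,n,j}(x)\le\sqrt{\ell/j}\Big\},\qquad U_a(x)=\bar Y_{a,k}(x)+\frac{\lambda(\ell)}{\sqrt k}+L\rho_{a,n,k}(x).\tag{1}$$
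Here $\bar Y_{a,k}(x)$ is the mean reward of the $k$ neighbors, and
$$\lambda(\ell)^2=2\sigma^2\big((2d+3)\ell+\ln(dK)\big).$$
If no $j$ qualifies, then $U_a(x)=\infty$. The algorithm pulls the arm with the largest $U_a(X_t)$, breaking ties by label.

We treat two calibrations. The *anytime* calibration $\ell=\ln t_{m-1}$ is that of Arya (2025). The *fixed* calibration $\ell=\ln T$ is that of Zhao et al. (2025).

In the first batch all indices are infinite, and Arya (2025) allows any tie-breaking. We draw arms independently and uniformly there. A fixed preference would fail immediately, since it would give the whole second batch to an untried arm.

### 3.2 The sampling rule (`BaNk-TS`)

Following the local balancing of bias and variance in Kpotufe (2011), define the width
$$w_{a,n}(x)=1\wedge\min_{k\ge1}\max\{\rho_{a,n,k}(x),\,k^{-1/2}\}.\tag{2}$$
Let $\bar w_{a,n}(x)$ be this width rounded up to a power of two. Let $\hat f_{a,n}(x)$ be the mean reward of arm $a$ in $B(x,\bar w_{a,n}(x))$ over the first $n$ rounds, or $0$ if there is no such observation.

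> **Algorithm 1: `BaNk-TS`**
>
> For each batch $m$, set $n=t_{m-1}$. At each round $t$ of the batch:
> 1. Observe $X_t$.
> 2. Draw fresh independent multipliers $Z_1,\dots,Z_K$.
> 3. Pull the arm that maximizes $I_a=\hat f_{a,n}(X_t)+Z_a\,w_{a,n}(X_t)$.

The multipliers are either Laplace, with density $e^{-|z|/v}/(2v)$, or Gaussian $N(0,v^2)$. With Laplace multipliers and $v=1$, the algorithm has no parameters.

## 4 Minimax Analysis of the Expected Regret

### 4.1 Batch sizes

Theorems 2 and 3 show that the minimax regret of a grid is of order
$$\Psi(\mathcal G)=t_1+\sum_{m=2}^Mb_m\,t_{m-1}^{-\gamma}.$$
Over grids with at most $M$ batches, $\min\Psi\asymp T^{e_M}$, uniformly in $M$.

For the lower bound, iterate the inequalities $t_1\le\Psi$ and $t_m\le\Psi t_{m-1}^\gamma$. For the upper bound, let $A=CT^{e_M}$ and
$$t_m=T\wedge\big\lceil2^{m-M}A\,(t_{m-1}\vee1)^\gamma\big\rceil,$$
dropping empty batches. Since $\sum_ii\gamma^i<\infty$, a large $C$ gives $t_M=T$, and this grid has $\Psi\le2A+1$. Note that $T^{e_M}\asymp T^{1-\gamma}$ once $M\ge\ln\ln T/\ln(1/\gamma)$.

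We call a grid *regular* if
$$C_0\ln T\le b_1\le b_2\le\dots\le b_M,$$
where $C_0$ is a large constant. For fixed $M$, the grids of Jiang and Ma (2025a) and Arya (2025) are regular.

### 4.2 Regret bounds

**Theorem 1 (The price of optimism).** *Let $\pi$ be `BaNk-UCB` with either calibration.*

*(a) On every grid with $t_1\ge2$,*
$$\overline R(\pi,\mathcal G)=\tilde O\big(t_1+T^{1-\gamma}+b_{\max}\,t_1^{-\gamma}\big).$$

*(b) For $K=2$, on every regular grid with $M$ batches,*
$$\overline R(\pi,\mathcal G)\gtrsim t_1+T^{1-\gamma}+\frac{T}{M\ln^3T}\,t_1^{-\gamma}.$$

*(c) For $K=2$ and $M\ge2$, the minimum of $\overline R(\pi,\mathcal G)$ over regular grids with at most $M$ batches is*
$$\tilde\Theta\big((T/M)^{1/(1+\gamma)}+T^{1-\gamma}\big).$$

In $\Psi$, each batch is discounted by all the data that precede it. In Theorem 1 it is discounted only by the first batch.

*Proof sketch of (a) and (b).* After the first batch, gaps of order $t_1^{-1/(d+2)}$ are at the limit of detection. For a suitable gap of this size, the inferior arm is dropped after the first batch and returns in a late one. It then keeps its neighborhood for that whole batch. The margin condition allows such neighborhoods a total mass of order $t_1^{-\alpha/(d+2)}$, so the batch costs $t_1^{-\gamma}$ per round. Conversely, each neighborhood can be oversampled only once. Appendices A and B give the proofs.

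*Proof of (c).* For the lower bound, minimize (b) over $t_1$. For the upper bound, use $M'=M\wedge\lfloor T^{\gamma^2}\rfloor$ batches. Take $t_1=\lfloor(T/M')^{1/(1+\gamma)}\rfloor$, split the remaining rounds as evenly as possible in nondecreasing order, and apply (a). ∎

**Theorem 2 (Sampling is optimal on every grid).** *Let the contexts lie in any separable metric space, let Assumptions 1 and 3 hold, and fix $\beta\in(0,1)$ and a real $d\ge0$. Run `BaNk-TS` on any grid. Use Laplace multipliers with any $v>0$, or Gaussian multipliers with $v\ge C_\beta\sigma\sqrt K$.*

*Suppose that $P_X(B(x,r))\ge\kappa r^d$ for all $r\le1$ at a point $x$. Then, for every round $t$ of a batch $m\ge2$ and every arm with $\Delta_a(x)>0$,*
$$\mathbb P(a_t=a\mid X_t=x)\le C\big(\kappa\,t_{m-1}\,\Delta_a(x)^{d+2}\big)^{-\beta},\tag{3}$$
*where $C$ depends only on $\beta,d,K,L,\sigma,v$.*

*If Assumptions 2 and 4 also hold and $\beta>\gamma$, then each round of batch $m\ge2$ has expected regret $O(t_{m-1}^{-\gamma})$, and $R_T\lesssim\Psi(\mathcal G)$.*

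*Proof sketch.* Widths never increase and are Lipschitz in $x$. An arm with a large width at $x$ therefore had a large width near $x$ at all earlier times. Because the multipliers are two-sided, it always had a chance to sample above $f_*$ while its competitors sampled below. These chances add up to many pulls, which makes the large width unlikely.

This argument needs control of the estimation error at a data-dependent radius, and a union bound over radii would cost a factor growing with $T$. Instead, we show that an exponential moment $H_n$ of the error obeys $H_n\le H_{n-1}\vee CH_{n-1}^{1/4}$, and so stays bounded. See Appendix C.

**Remark 2 (Comparison with previous work).** Jiang and Ma (2025b) bound the regret by $O(MT^{e_M}\ln T)$ for two arms. They assume two-sided mass bounds and tune the bins to the dimension and the grid. Theorem 2 gives $O(T^{e_M})$ on the grid of Section 4.1, with a rule that is the same for all grids and all dimensions. The *choice* of a best grid still depends on $\gamma$, which they show to be unavoidable.

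The last theorem supplies the benchmark. Call a policy *pure* if, in each batch after the first, it applies a single map $\mathcal X\to\mathcal A$ chosen at the start of that batch. `BaNk-UCB` is pure.

**Theorem 3 (Minimax lower bound).** *On every grid, every policy has $\overline R\gtrsim\Psi(\mathcal G)$. Every pure policy has*
$$\overline R\gtrsim t_1+\sum_{m=2}^Mb_m\,t_{(m-K)\vee1}^{-\gamma}\ \ge\ T^{e_{M'}},\qquad M'=1+\lceil(M-1)/K\rceil .$$

The proof, in Appendix D, is a multiscale form of the hypercube argument of Rigollet and Zeevi (2010) and Jiang and Ma (2025a). The division by $K$ is analogous to the effect of switching constraints (Simchi-Levi and Xu, 2019). It shows that for fixed $M\ge3$ no grid, regular or not, makes `BaNk-UCB` attain the rate $T^{e_M}$.

## 5 An Example with Uniform Contexts

The instances behind Theorem 1(b) have clustered contexts. The failure also occurs in the standard model.

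**Proposition 1.** *Fix $M\ge3$ and $0<\alpha\le1$. Let $K=2$, let the contexts be uniform on $[0,1]^d$, and let the noise be $N(0,\sigma^2)$. Run anytime `BaNk-UCB` on the grid of Arya (2025), for which $t_m\asymp T^{(1-\gamma^m)/(1-\gamma^M)}$. There are reward functions satisfying Assumptions 3 and 4, with constants independent of $T$, for which*
$$R_T\ge c_M\,T^{1-\gamma e_M}(\ln T)^\gamma .$$

The proof is in Appendix E, and Theorem 1(a) shows that the exponent is exact. Since $1-\gamma e_M>e_M$ for $M\ge3$, this contradicts Theorem 1 of Arya (2025). One faulty step in that proof follows its Lemma 7, where a bound on the pulls made *before* batch $m$ is applied to the pulls made *during* batch $m$.

For $d=2$ and $\alpha=1$, the proved regret exponents are as follows.

| Number of batches | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Minimax, attained by `BaNk-TS` | 2/3 | 4/7 | 8/15 | 16/31 |
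| `BaNk-UCB`, best regular grid | 2/3 | 2/3 | 2/3 | 2/3 |
| `BaNk-UCB`, grid of Arya (2025) | 2/3 | 5/7 | 11/15 | 23/31 |

## 6 Conclusion

Nearest neighbor optimism and nearest neighbor sampling have the same sequential regret up to logarithms. On regular grids, optimism needs $\tilde\Theta(T^{\gamma^2})$ batches to keep that rate. Sampling needs $O(\log\log T)$ batches, and it is optimal on whatever grid it is given.

The results have three limitations. The polynomial lower bound does not cover irregular or data-dependent grids. For the fixed calibration, its hard instances are noiseless, whereas for the anytime calibration they have $N(0,\sigma^2)$ noise. Finally, we treat $K$ as a constant, and our proof of Theorem 2 does not give polynomial dependence on it.

### Broader Impact Statement

A frozen optimistic rule can assign an inferior treatment to a whole subgroup late in a study. Randomized assignment keeps the probability of such errors small. Our constants are not optimized and we report no simulations, so either rule should be validated before use.

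## Appendix A. Proof of the Upper Bound for `BaNk-UCB`

Let $\Gamma=2(\lambda(\ln T)+\sqrt{\ln T})$. Call the indices *accurate* at $x$ if every finite index satisfies
$$f_a(x)\le U_a(x)\le f_a(x)+\Gamma/\sqrt k,$$
with $k$ as in (1). Call round $t$ accurate if the indices are accurate at $X_t$.

**Lemma 1.** *Conditionally on all contexts, the indices of batch $m\ge2$ are accurate at any given point with probability at least $1-2t_{m-1}^{-3}$.*

*Proof.* As in Reeve et al. (2018), order the first $n=t_{m-1}$ contexts by their distance to the point. The neighbors of arm $a$ are its pulls within some initial segment of this order.

For a fixed segment, let $N$ count these pulls and let $S$ be their noise sum. Each action is chosen before its noise is drawn, so $\mathbb Ee^{uS-u^2\sigma^2N/2}\le1$. Hence
$$\mathbb P\big(N=k,\ |S|>\lambda\sqrt k\big)\le2e^{-\lambda^2/(2\sigma^2)}.$$
A union bound over arms, segments and $k$ gives failure probability at most $2n^{2-(2d+3)}\le2n^{-3}$. The bias is at most $L\rho_{a,n,k}\le\sqrt{\ell/k}$. ∎

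**Proof of Theorem 1(a).** The first batch costs at most $2t_1$. Inaccurate rounds cost at most $4b_{\max}\sum_{n\ge t_1}n^{-3}\lesssim b_{\max}t_1^{-2}$. Pulls with gap at most $2T^{-1/(d+2)}$ cost $O(T^{1-\gamma})$, by Assumption 4.

It remains to consider, for each arm $a$ and each power of two $\delta\in[T^{-1/(d+2)},1]$, the accurate rounds that pull $a$ with $\Delta_a(X_t)\in(\delta,2\delta]$. Set
$$k_\delta=\lceil\Gamma^2/\delta^2\rceil,\qquad r=\min\Big\{1,\ \frac{\delta}{2L},\ \frac1L\sqrt{\frac{\ln2}{k_\delta}}\Big\}\gtrsim\frac{\delta}{\sqrt{\ln T}}.$$

Partition $\mathcal X$ into the Voronoi cells of a maximal $r/2$-separated set. Each cell has diameter at most $r$ and mass at least $c_0(r/5)^d$. The cells that meet $\{\delta<\Delta_a\le2\delta\}$ lie in $\{0<\Delta_a\le3\delta\}$. They therefore have total mass $O(\delta^\alpha)$, and there are $\tilde O(\delta^{\alpha-d})$ of them.

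Suppose a batch starts with at least $k_\delta$ observations of $a$ in a cell $Q$. Then $k\ge k_\delta$ throughout $Q$, so an accurate pull of $a$ in $Q$ has gap at most $\delta$. The pulls in $Q$ that we are counting thus number at most $k_\delta+\max_mV_m$, where $V_m$ counts the visits to $Q$ in batch $m$. Moreover,
$$\mathbb E\max_mV_m\le\ln\sum_m\mathbb Ee^{V_m}\le\ln T+2b_{\max}P_X(Q).$$
The cost at level $\delta$ is therefore $\tilde O(\delta^{\alpha-d-1}+b_{\max}\delta^{1+\alpha})$.

There is a threshold $\delta_1=\tilde O(t_1^{-1/(d+2)})$ such that $t_1P_X(Q)/K\ge2k_\delta+8\ln T$ whenever $\delta\ge\delta_1$. For such $\delta$, the first batch supplies $k_\delta$ observations in $Q$ except with probability $1/T$, so the level costs $O(1)$. Summing the levels below $\delta_1$ gives $\tilde O(T^{1-\gamma}+b_{\max}t_1^{-\gamma})$. ∎

## Appendix B. Proof of the Lower Bound for `BaNk-UCB`

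**Lemma 2.** *Partition $[0,1]^d$ into finitely many dyadic cubes. Give each cube $Q$ mass equal to its volume $|Q|$, carried by interior atoms of mass at least $|Q|/5$ each. Then Assumption 2 holds.*

*Proof.* Let $x\in Q$ be an atom. Take a dyadic cube $Q'\ni x$ with side in $(r/(2\sqrt d),\,r/\sqrt d]$, so that $Q'\subset B(x,r)$. Either $Q'\supset Q$, in which case $Q'$ has mass $|Q'|$, or the atom alone has mass at least $|Q'|/5$. ∎

Theorem 3 gives the terms $t_1+T^{1-\gamma}$ in Theorem 1(b), and it gives the whole bound when $M\le2$. Assume from now on that $M\ge3$. Regularity gives
$$\sum_{j=2}^{M-1}b_{j+1}\ge T/3,\qquad b_j/t_j\ge1/M .$$

For the fixed calibration, let $\bar\ell=\ln T$ and $J=\{2,\dots,M-1\}$. For the anytime calibration, let $J=\{2\le j<M:\bar\ell/2<\ln t_j\le\bar\ell\}$, where $\bar\ell\in[1,\ln T]$ is chosen by pigeonholing. In both cases we can ensure that
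$$\sum_{j\in J}b_{j+1}\ge\frac{T}{3\ln T}.\tag{4}$$

**The instances.** Let $C_1$ be a large constant and let $C_0\ge5C_1$. Let $s\le1$ be the smallest power of two with $s^{d+2}t_1\ge5C_1\bar\ell$. Put
$$p=s^d/5,\qquad n=pt_1,\qquad k_0=\lceil n\rceil,\qquad h=\sqrt{\bar\ell/n}.$$
Then $n\ge C_1\bar\ell$, $h\le s/\sqrt{C_1}$ and $h\asymp s$.

Divide $[0,1]^d$ into cubes of side $s$. In each cube, place mass $p$ at the center and mass $4p$ at an *anchor* at distance $r$ from the center. Take $r=s/4$ for the anytime calibration, and $r=\sqrt{\bar\ell/k_0}/L\le s/4$ for the fixed one.

Mark $\lceil s^{\alpha-d}\rceil$ cubes. Let $f_2=0$. Let $f_1=\Delta$ on the atoms of marked cubes, and $f_1=0$ on the other atoms. The gap $\Delta$ will be drawn from an interval $[c_2h,C_2h]$, where $c_2$ and $C_2$ depend only on $\sigma$ and $d$. Assumption 2 holds by Lemma 2. Assumption 3 holds for large $C_1$, and Assumption 4 then holds for large $D$.

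**Counts.** Fix the center $x$ of a marked cube and fix $j\in J$. Let $n_2$ be the number of first-batch pulls of arm 2 at $x$. Let $N_i$ be the number of visits to $x$ up to time $t_i$, minus $n_2$. Thus $N_i$ is the count of arm 1 at $x$ for as long as arm 2 stays unused there.

Let $\mathcal C$ be the event that

- $n_2$ and $N_1$ lie in $[0.45n,\,0.55n]$;
- $N_i-N_{i-1}\in[0.9pb_i,\,1.1pb_i]$ for $2\le i\le j$;
- each arm is pulled at least $k_0$ times at the anchor in the first batch.

This event depends only on the contexts and the first-batch actions. Since $j\le e^{\bar\ell}$ and $pb_i\ge n\ge C_1\bar\ell$, Chernoff bounds give $\mathbb P(\mathcal C)\ge1/2$. On $\mathcal C$, for $i\le j$,
$$0.45pt_i\le N_i\le1.1pt_i,\qquad N_2\ge1.35n,\qquad \frac{N_j-N_{j-1}}{N_j}\ge\frac{0.8}M.\tag{5}$$

**Lemma 3.** *For each calibration there is a law for $\Delta$, not depending on $x$ or on $j\in J$, under which the algorithm prescribes arm 2 at $x$ in batch $j+1$ with probability at least $c/(M\ln^{3/2}T)$.*

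*Proof for the anytime calibration.* Let the noise be $N(0,\sigma^2)$. Generate it at $x$ from a separate i.i.d. sequence for each arm, and let $\bar\epsilon_{a,N}$ be the mean of the first $N$ terms for arm $a$. Condition on the contexts and first-batch actions, and assume $\mathcal C$.

For large $C_1$ we have $Ls/4>\sqrt{\bar\ell/(0.45n)}$. Up to batch $j+1$, the neighbors in (1) are therefore exactly the observations at $x$. Write $\lambda_i=\lambda(\ln t_i)$ and define
$$g_i=n_2^{-1/2}-N_i^{-1/2},\qquad\Theta_i=\bar\epsilon_{2,n_2}-\bar\epsilon_{1,N_i}+\lambda_ig_i .$$
These variables do not depend on $\Delta$. If arm 2 is unused at $x$ in batches $2,\dots,i$, then $U_2(x)-U_1(x)=\Theta_i-\Delta$ in batch $i+1$. It therefore suffices that
$$\max_{i<j}\Theta_i<\Delta<\Theta_j.\tag{6}$$

Put $u_i=1/N_i-1/N_j$. Comparing covariances, we may write $\bar\epsilon_{1,N_i}-\bar\epsilon_{1,N_j}=\sigma W(u_i)$, where $W$ is a standard Brownian motion independent of $\Theta_j$. Thus
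$$\Theta_j-\Theta_i=(\lambda_j-\lambda_i)g_j+\lambda_i\big(N_i^{-1/2}-N_j^{-1/2}\big)+\sigma W(u_i).\tag{7}$$
By (5), $0.4\le g_j\sqrt n\le1.5$. Also,
$$\lambda_j-\lambda_i\gtrsim\frac{\ln(t_j/t_i)}{\sqrt{\bar\ell}}\gtrsim\frac{N_j-N_i}{N_j\sqrt{\bar\ell}}.$$
So the first term of (7) is at least $2\tau(N_j-N_i)/N_j$, where $\tau=c(n\bar\ell)^{-1/2}$. We control the noise term in two ranges of $i<j$.

*The range $N_i\ge N_j/2$.* Here $u_*\le u_i\le2(N_j-N_i)/N_j^2$, where $u_*=0.9n/N_j^2$. Let $\mu=\tau N_j/2$, and let $E_1$ be the event that $\sigma W(u_i)\ge-\mu u_i$ for all such $i$.

With constant probability, $W(u_*)\ge\sqrt{u_*}$. A Brownian motion with drift $\mu/\sigma$ started at height $\sqrt{u_*}$ stays positive forever with probability $1-e^{-2\mu\sqrt{u_*}/\sigma}$. Since $\mu\sqrt{u_*}\asymp\bar\ell^{-1/2}$, we obtain $\mathbb P(E_1)\gtrsim\bar\ell^{-1/2}$.

*The range $N_i<N_j/2$.* Here the second term of (7) is at least $\lambda_i/(4\sqrt{N_i})$. Let $E_2$ be the event that $\sigma W(u_i)\ge-\lambda_i/(4\sqrt{N_i})$ for all such $i$. Group the indices according to $t_i\in[2^lt_1,2^{l+1}t_1)$. By (5), the bound $u_i\le1/N_i$ and the reflection principle,
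$$\mathbb P(E_2^c)\le\sum_{l\ge0}(2^lt_1)^{-c}\le1/2 .$$

Both events are increasing in the independent increments of $W$. Harris's inequality gives $\mathbb P(E_1\cap E_2)\gtrsim\bar\ell^{-1/2}$. On this intersection, for all $i<j$,
$$\Theta_j-\Theta_i\ge\tau\,\frac{N_j-N_i}{N_j}\ge\frac{0.8\,\tau}M .$$

Independently of $W$, with constant probability, $\bar\epsilon_{2,n_2}-\bar\epsilon_{1,N_j}\in[0,\sigma/\sqrt n]$. Since $\lambda_j\asymp\sqrt{\bar\ell}$, we then have $\Theta_j\in[2c_2h,C_2h]$ for suitable $c_2,C_2$.

Draw $\Delta$ uniformly from $[c_2h,C_2h]$. Given the events above, (6) has probability $\gtrsim\tau/(Mh)\asymp1/(M\bar\ell)$. Multiplying the probabilities proves the claim.

*Proof for the fixed calibration.* Take zero noise and assume $\mathcal C$. Write $\lambda=\lambda(\bar\ell)$ and $u=(\lambda+\sqrt{\bar\ell})/\sqrt{k_0}$. Consider an arm with $N$ observations at $x$.

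- If $N<k_0$, its neighbors extend to the anchor. Then $k=k_0$, and its index is exactly $f_a(x)+u$.
- If $N\ge k_0$, then $k=N$, and its index is $f_a(x)+\lambda/\sqrt N$.

Draw $\ln\nu$ uniformly from $[\ln k_0,\ln T]$, and set $\Delta=u-\lambda/\sqrt\nu$. This gap lies in $[\sqrt{\bar\ell/k_0},\,u]$, so it is of order $h$ as required.

Arm 1 is prescribed at $x$ in batch 2. By (5), $N_2>k_0$. Arm 2 therefore first returns in batch $j+1$ whenever $N_{j-1}\vee k_0<\nu<N_j$. By (5) again, this has probability $\gtrsim1/(M\ln T)$. ∎

**Proof of Theorem 1(b).** The marked centers have total mass at least $s^\alpha/5$, and $\Delta\gtrsim s$. The contexts of batch $j+1$ are independent of the rule used in that batch. By Lemma 3 and (4), the regret averaged over $\Delta$ is at least
$$\frac{c\,s^{1+\alpha}}{M\ln^{3/2}T}\sum_{j\in J}b_{j+1}\ \gtrsim\ \frac{T}{M\ln^3T}\,t_1^{-\gamma}.\qquad∎$$

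## Appendix C. Proof of the Upper Bound for `BaNk-TS`

Until the last paragraph of this appendix, constants depend only on $\beta,d,K,L,\sigma,v$.

**The multipliers.** Let $\bar F(z)=\mathbb P(Z>z)$. Put $\psi(z)=z/v$ in the Laplace case and $\psi(z)=z^2/(2v^2)$ in the Gaussian case. For $z,u\ge0$ and $\eta>0$,
$$c_\eta e^{-(1+\eta)\psi(z)}\le\bar F(z)\le e^{-\psi(z)},\qquad\psi(z+u)\le(1+\eta)\psi(z)+(1+1/\eta)\psi(u).$$
Set $\omega=(1-\beta)/4$, $q=1/\omega$ and $\theta=1/(64\sigma^2)$. Choose $\eta\le1/4$ small in terms of $\omega$, and let $A=(1+\eta)(1+1/\eta)$. Then, for $z,u\ge0$,
$$\bar F\big((1+3\eta)z+u\big)\ge c\,e^{-(1+\omega)\psi(z)-A\psi(u)},\tag{8}$$
$$\bar F\big((1-2\eta)z-u\big)\le e^{-(1-\omega)\psi(z)+A\psi(u)},\tag{9}$$
$$4qKA\,\psi(u)\le\theta u^2+C.\tag{10}$$
Inequality (10) holds for every $v$ in the Laplace case. In the Gaussian case it holds when $v^2\ge128qKA\sigma^2$, which defines $C_\beta$.

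**The widths.** By (2), $w_{a,n}(x)$ is nonincreasing in $n$ and $1$-Lipschitz in $x$. For $r<1$, we have $w_{a,n}(x)\le r$ exactly when arm $a$ has at least $r^{-2}$ observations in $B(x,r)$ by time $n$.

**Quantities of interest.** Define the normalized error, the normalized gap and the excess error by
$$e_{a,n}=\frac{|\hat f_{a,n}-f_a|}{w_{a,n}},\qquad z_{a,n}=\frac{\Delta_a}{w_{a,n}},\qquad\zeta_{a,n}=(e_{a,n}-\eta z_{a,n})_+ .$$
Let
$$H_n=\sup_{n'\le n,\ a\in\mathcal A,\ x\in\mathcal X}\mathbb E\exp\big(\theta\,\zeta_{a,n'}(x)^2\big).$$
Then $H_n\ge1$ and $H_0\le e^\theta$.

**Lemma 4.** *For each $a$, $x$ and $j\ge0$ there is a random variable $\xi_j$ with $\mathbb Ee^{2\theta\xi_j^2}\le C$, such that $e_{a,n}(x)\le\xi_j$ whenever $\bar w_{a,n}(x)=2^{-j}$.*

*Proof.* Let $N_n$ and $S_n$ be the count and the noise sum of arm $a$ in $B(x,2^{-j})$ by time $n$. Let
$$G=2^j\sup\{|S_n|/N_n:\ N_n\ge4^j\},$$
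with $G=0$ if the set is empty. Apply Ville's inequality to the supermartingale $\exp(yS_n-y^2\sigma^2N_n/2)$ with $y=\pm u2^{-j}/\sigma^2$. This gives $\mathbb P(G>u)\le2e^{-u^2/(2\sigma^2)}$.

If $\bar w=2^{-j}$, then either $N_n\ge4^j$, or $j=0$ and the ball holds no observation of $a$. Since $\bar w\le2w$, we can take $\xi_j=2(L\vee1)+2G$. ∎

**Lemma 5 (Large widths are unlikely).** *For $n\ge1$, $x\in\mathcal X$ and $0<r<1$,*
$$\mathbb P\big(w_{a,n}(x)>r\big)\le CH_{n-1}^{1/2}\left(\frac{\exp\{(1+\omega)\psi(\Delta_a(x)/r)\}}{n\,r^2\,P_X(B(x,\eta r))}\right)^{q}.$$

*Proof.* Write $\mathcal W$ for the event, $Q=B(x,\eta r)$ and $z=\Delta_a(x)/r$. Let $\pi_s(x')$ be the probability, given the past, that round $s\le n$ pulls $a$ when $X_s=x'$. This round uses the first $n_s\le n-1$ observations, where $n_s$ is deterministic. Below, $z_b$ and $\zeta_b$ are evaluated at time $n_s$ and point $x'$.

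If $Z_a>(1+\eta)z_a+\zeta_a$, then $I_a>f_*(x')$. If $Z_b<-\zeta_b$, then $I_b<f_*(x')$. By symmetry and independence of the multipliers,
$$\pi_s(x')\ge\bar F\big((1+\eta)z_a+\zeta_a\big)\prod_{b\ne a}\bar F(\zeta_b).$$

On $\mathcal W$, every $x'\in Q$ has $w_{a,n_s}(x')\ge(1-\eta)r$ and $\Delta_a(x')\le\Delta_a(x)+2L\eta r$. Hence $(1+\eta)z_a\le(1+3\eta)z+L$. By (8), on $\mathcal W$,
$$\pi_s(x')\ge\frac{c\,e^{-(1+\omega)\psi(z)}}{V_s(x')},\qquad V_s(x')=\exp\Big(2A\sum_b\psi(\zeta_b)\Big).$$
The arithmetic-geometric mean inequality and (10) give $\mathbb EV_s(x')^{2q}\le CH_{n-1}$.

Let $\bar V$ be the average of $V_s(x')$ over $s\le n$ and $x'\sim P_X(\cdot\mid Q)$. Let $\Lambda=\sum_{s\le n}\int_Q\pi_s\,dP_X$. Jensen's inequality gives both $\mathbb E\bar V^{2q}\le CH_{n-1}$ and
$$r^2\Lambda\bar V\ge c\,nr^2P_X(Q)\,e^{-(1+\omega)\psi(z)}\quad\text{on }\mathcal W.\tag{11}$$

Let $N$ count the pulls of $a$ in $Q$ by time $n$. Its compensator is $\Lambda$, so
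$$\mathbb E\exp\big((1-e^{-r^2})\Lambda-r^2N\big)\le1 .$$
On $\mathcal W$ we have $N<r^{-2}$. Therefore $\mathbb E[1_{\mathcal W}e^{r^2\Lambda/2}]\le e$, and so $\mathbb E[1_{\mathcal W}(r^2\Lambda)^{2q}]\le C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[1_{\mathcal W}(r^2\Lambda\bar V)^q\big]\le CH_{n-1}^{1/2}.$$
Together with (11), this proves the lemma. ∎

**Lemma 6 (The error bounds itself).** $\sup_nH_n\le C$.

*Proof.* Fix $a$, $x$ and $n\ge1$. Let $r_j=2^{-j}$ and
$$p_j=\mathbb P\big(\bar w_{a,n}(x)=r_j,\ \zeta_{a,n}(x)>0\big).$$
By Lemma 4 and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\theta\zeta_{a,n}(x)^2}\le1+C\sum_{j\ge0}\sqrt{p_j}.$$

Let $h=\inf\{r:nr^2P_X(B(x,r))\ge1\}$. Then $nP_X(B(x,r))\le h^{-2}$ for $r<h$, and $nP_X(B(x,r))\ge h^{-2}$ for $r\ge h$. Write $\Delta=\Delta_a(x)$. There are three ranges of $j$.

1. If $r_j\le\Delta$, then $\zeta>0$ forces $\xi_j>\eta\Delta/r_j$. Hence $p_j\le C(r_j/\Delta)^2$.
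2. If $r_j<h$ and $j\ge1$, then the ball $B(x,r_j)$ must contain $r_j^{-2}$ contexts. Markov's inequality gives $p_j\le(r_j/h)^2$.
3. If $r_j>\Delta$ and $r_j\ge2h/\eta$, apply Lemma 5 with $r=r_j/2$. This gives $p_j\le CH_{n-1}^{1/2}(h/r_j)^{2q}$.

Only a bounded number of indices lie in none of these ranges. Summing the three geometric series gives $H_n\le H_{n-1}\vee CH_{n-1}^{1/4}$. By induction, $H_n\le H_0\vee C^{4/3}$. ∎

**Proof of Theorem 2.** Let $n=t_{m-1}$, $\Delta=\Delta_a(x)$ and $y=\kappa n\Delta^{d+2}$. We may assume that $y$ exceeds a large constant. Let $b$ be an optimal arm at $x$. If $a$ is pulled at $x$, then either $I_a\ge f_*(x)-\eta\Delta$ or $I_b<f_*(x)-\eta\Delta$.

*The first event.* Choose $z$ with $\psi(z)=(1-3\omega)\ln y$, so that $2<z\le C\ln y$. By Lemmas 5 and 6,
$$\mathbb P\big(w_{a,n}(x)>\Delta/z\big)\le C\big(y^{-2\omega}z^{d+2}\big)^q\le C/y .$$
If instead $w_{a,n}(x)\le\Delta/z$, then the first event requires $Z_a\ge(1-2\eta)z-\zeta_{a,n}(x)$. By (9), (10) and Lemma 6, this has probability at most $Cy^{-(1-\omega)(1-3\omega)}\le Cy^{-\beta}$.

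*The second event.* Since $\Delta_b(x)=0$, the same lemmas give
$$\mathbb P\big(w_{b,n}(x)>\Delta/\ln^2y\big)\le C/y .$$
If instead $w_{b,n}(x)\le\Delta/\ln^2y$, then the second event requires $\zeta_{b,n}(x)-Z_b>\eta\ln^2y$. This also has probability at most $C/y$. We have proved (3).

Finally, let $\delta=n^{-1/(d+2)}$ and split the gaps into dyadic ranges. Under Assumptions 2 and 4, the expected regret of a round in batch $m\ge2$ is at most
$$C\delta^{1+\alpha}+C\sum_{i\ge0}(2^i\delta)^{1+\alpha}\,2^{-i\beta(d+2)}\lesssim n^{-\gamma},$$
because $\beta>\gamma$. Summing over rounds gives $R_T\lesssim\Psi(\mathcal G)$. ∎

## Appendix D. Proof of the Minimax Lower Bound

**The prior.** Choose $j_0$ with $\sum_{j\ge j_0}2^{1-j\alpha}\le1$, and choose $j_1\ge j_0$ with $2^{j_1(d+2)}\ge T$. For each $j_0\le j\le j_1$, mark $\lceil2^{j(d-\alpha)}\rceil$ dyadic cubes of side $2^{-j}$. Their total volume is at most one, so they can be placed disjointly, largest first. Complete them to a finite dyadic partition, and put the volume of each cube as an atom at its center.

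Let $\delta_j=(L\wedge1)2^{-j-1}$. Independently at each marked center of level $j$, choose one arm uniformly and give it mean $\pm\delta_j$ with a uniform sign. All other means are zero, and the noise is $N(0,\sigma^2)$.

Assumption 2 holds by Lemma 2. Assumption 3 holds because two centers are at least half the sum of their cubes' sides apart. Assumption 4 follows by summing a geometric series.

**One round.** Fix a round $t$ in batch $m$. Let $n=t_{m-1}$ for a general policy. For a pure policy and $m\ge2$, let $n=t_{(m-K)\vee1}$ instead. Let $j\ge j_0$ be the smallest level with $2^{j(d+2)}\ge n$. Fix a marked center $x$ of level $j$, and fix the means elsewhere. Let $\mathbb P_0$ be the law under which all means at $x$ are zero.

With probability at least $1/2$, the point $x$ is visited at most $2\cdot4^j$ times by time $n$. In the pure case, at most $K-1$ batches lie between time $n$ and batch $m$, so some arm is not pulled at $x$ in any of them. In both cases there is an arm $a$ whose number $N$ of revealed rewards at $x$ satisfies $\mathbb P_0(N\le2\cdot4^j)\ge1/(2K)$.

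Let $S$ be the sum of these rewards. By Kolmogorov's maximal inequality, the event
$$N\le2\cdot4^j,\qquad|S|\le\sigma2^j\sqrt{8K}$$
has $\mathbb P_0$-probability at least $1/(4K)$. On this event, the likelihood ratios
$$\exp\big(\pm\delta_jS/\sigma^2-N\delta_j^2/(2\sigma^2)\big)$$
of the two alternatives $f_a(x)=\pm\delta_j$ are both at least a positive constant.

Every action at $x$ loses $\delta_j$ under one of these alternatives. Summing over the marked centers of level $j$, the Bayes regret of round $t$ is therefore
$$\gtrsim2^{-j(1+\alpha)}\gtrsim(n\vee1)^{-\gamma}.$$

**Conclusion.** The prior is the same for all rounds, so these bounds add up to the two sums in Theorem 3. Let $\Psi_K$ denote the sum for pure policies. Then $t_1\le\Psi_K$, and $t_m\le\Psi_K\,t_{(m-K)\vee1}^\gamma$ for $m\ge2$. Iterating from $m=M$ gives $T\le\Psi_K^{1/e_{M'}}$. ∎

## Appendix E. Proof of Proposition 1

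Constants here may depend on $M$. Let $V_d$ be the volume of the unit ball. For $1\le j<M$, define $r_j$ and $k_j$ by
$$k_j=\tfrac12t_1V_dr_j^d=\frac{\ln t_j}{(Lr_j)^2}.$$
The $r_j$ increase with $j$, and all are of the order of $r:=r_{M-1}\asymp(\ln T/t_1)^{1/(d+2)}$. The ratio $r_{M-1}/r_{M-2}$ tends to a limit greater than one.

**The instance.** Put $A=1+\sigma\sqrt{4d+6}$ and $\Delta=AL\sqrt{r_{M-2}\,r_{M-1}}$. With $x^{(1)}$ denoting the first coordinate, let
$$f_2=0,\qquad f_1(x)=\min\big\{\Delta,\ L(C\Delta^\alpha-x^{(1)})_+\big\}.$$
Assumptions 3 and 4 hold, because $\alpha\le1$. For large $C$, the points $x$ with
$$B(x,2Mr)\subset[0,1]^d\cap\{f_1=\Delta\}$$
have mass $\gtrsim\Delta^\alpha$. Fix such an $x$, and write $B_j=B(x,2(M-j)r)$. All limits below are uniform in $x$.

**The first-batch index.** Let $U^{(j)}$ be the index of arm 2 computed at level $\ln t_j$ from the first batch alone. The ball $B_0$ contains $O_P(k_j)$ first-batch observations of arm 2. Euclidean balls form a VC class. By Dudley's entropy bound, the counts and the noise sums of all balls inside $B_0$ are therefore uniformly within $O_P(\sqrt{k_j})$ of their means.

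Hence, uniformly on $B_1$, the index $U^{(j)}$ uses $(1+o_P(1))k_j$ neighbors at radius $(1+o_P(1))r_j$. Its noise term is $O_P(k_j^{-1/2})=o_P(r)$, and so
$$U^{(j)}=(1+o_P(1))\,ALr_j.\tag{12}$$
With probability tending to one, adding observations farther than $2r$ from a point of $B_1$ does not change this index at that point.

**Arm 2 stays unused.** Since $t_m\lesssim t_{m-1}^2$, Lemma 1 shows that all rounds after the first batch are accurate with probability tending to one.

Suppose that arm 2 has not been pulled in $B_{j-1}$ during batches $2,\dots,j$. This is vacuous for $j=1$. Its index on $B_j$ in batch $j+1$ is then $U^{(j)}$. For $j\le M-2$, (12) gives $U^{(j)}<\Delta$, while accuracy gives $U_1\ge\Delta$. So arm 2 is not pulled in $B_j$ during batch $j+1$, and the induction continues.

**Arm 2 takes the last batch.** In batch $M$, (12) gives $U_2(x)=U^{(M-1)}(x)\ge(1+c)\Delta$. Arm 1 received every context of batch $M-1$ that fell in $B_{M-2}$, and $b_{M-1}/t_1$ grows as a power of $T$. Its number of neighbors at $x$ therefore exceeds $\Delta^{-2}$ by a power of $T$. Lemma 1 then gives $U_1(x)\le(1+o_P(1))\Delta$.

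Thus arm 2 is prescribed at $x$ in the last batch with probability tending to one. Since $b_M\ge T/2$, integrating over $x$ gives
$$R_T\gtrsim T\Delta^{1+\alpha}\asymp T(\ln T/t_1)^\gamma\asymp T^{1-\gamma e_M}(\ln T)^\gamma.\qquad∎$$
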